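\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{\bf Minimax Thresholds, up to Polynomial Factors, for Locating Structural Breaks in Piecewise Linear Models with Smooth Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the kinks and jumps of a piecewise linear signal can be if they are to be located with low false discovery rate (FDR) and high power. The noise is stationary and Gaussian, with a known totally positive covariance and spectral density $f$. The change points lie on the sampling grid, are at least $d\ge4$ apart, and number at least a fixed multiple of $L/d$, where $L$ is the sequence length. We prove upper and lower bounds on the critical size that agree up to a fixed power of $N=d\max(1,\sup|f'/f|)$, provided that $L$ exceeds such a power. If jumps may carry a limited slope change, the critical size is $f(\pi-2\pi/d)^{1/2}$. If there are only kinks and jumps without slope change, it is smaller by a factor $\sqrt L$, down to a floor given by the geometric mean of $f^{1/2}$ over $[\pi-2\pi/d,\pi-\pi/d]$. For the Gaussian auto-correlation noise of width $\nu\ge1$ used by He, Cheng and Zhao, these two levels are of order $\exp\{-\frac12\pi^2\nu^2(1-\frac2d)^2\}$ and $\exp\{-\frac12\pi^2\nu^2(1-\frac3d+\frac7{3d^2})\}$. Above the upper bound, almost all change points are found with exact location and type. Below the lower bound, every procedure has worst-case FDR plus miss rate at least nearly $1/2$, even with location tolerance $\lfloor d/4\rfloor$.
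\end{abstract}

\section{Introduction}

We work with the sampled signal-plus-noise model
\begin{equation}\label{eq:model}
y(t)=\mu(t)+z(t),\qquad t=1,\dots,L.
\end{equation}
Here $z$ is a centered stationary Gaussian sequence with known spectral density $f$, normalized so that ${\rm Cov}(z(s),z(t))=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(s-t)\omega}f(\omega)\,d\omega$. The signal $\mu$ is defined on $\Z$ and is linear on each interval $(v_{j-1},v_j]$. The change points $v_j$ are integers with $v_{j+1}-v_j\ge d$, where $d\ge4$ is an integer. On passing $v_j$, the linear function changes by $a_j+\kappa_j(t-v_j)$. Thus $a_j$ is the jump and $\kappa_j$ is the slope change.

\citet{HCZ} detect such change points by testing local extrema of smoothed derivatives, in a procedure called mSTEM. They prove FDR control and power consistency as the changes grow. A feature of their work is that the noise is correlated, and their working example is white noise convolved with a Gaussian kernel of width $\nu$. For $\nu>0$ this noise has smooth paths, so continuous observation would reveal every break without error. The question of how far their results can be improved is therefore one about sampled data, which is also the setting of their simulations. We use their two types of change points.

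\begin{definition}
Let $k>0$ and $0\le q\le1/2$. A change point is of Type I with size at least $k$ if $a_j=0$ and $|\kappa_j|\ge k$. It is of Type II with size at least $k$ if $|a_j|\ge k$ and $|\kappa_j|\le q|a_j|$.
\end{definition}

Let $J$ be the number of change points in $\{1,\dots,L\}$. As in \citet{HCZ}, $J$ is proportional to $L$: we fix $A\in(0,1/2]$ and require $J\ge AL/d$. Each of the following scenarios then defines a class of signals. Sizes are not bounded above.

\medskip
\noindent\textbf{Scenario 1: Pure Type I.} All change points are of Type I with size at least $k$.

\noindent\textbf{Scenario 2: Pure Type II.} All change points are of Type II with size at least $k$. The case $q=0$ includes piecewise constant signals.

\noindent\textbf{Scenario 3: Mixture.} Both types may occur, with size at least $k$.
\medskip

We call the class \emph{rigid} in Scenario 1, and in Scenarios 2 and 3 with $q=0$. We call it \emph{flexible} in Scenarios 2 and 3 with $q>0$. Our objective is the smallest $k$ for which some procedure has low FDR and high power over the whole class. Define
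\begin{equation}\label{eq:sigma}
\sigma_1^2=f\Big(\pi-\frac{2\pi}d\Big),\qquad
\sigma_0^2=\exp\Big\{\frac d\pi\int_{\pi-2\pi/d}^{\pi-\pi/d}\log f(\omega)\,d\omega\Big\},
\end{equation}
and
\begin{equation}\label{eq:K}
K=\begin{cases}\max\{\sigma_0,\ \sigma_1/\sqrt L\}&\text{for a rigid class},\\ \sigma_1&\text{for a flexible class}.\end{cases}
\end{equation}
Suppose that the noise satisfies the total positivity condition (C) below. We show that the critical size is $K$, up to a fixed power of $N=d\max(1,\sup|f'/f|)$, once $L$ exceeds such a power.

Testing of local extrema was developed by \citet{SGA} for peaks and by \citet{CHS} for piecewise constant signals. Minimax results for multiple change points include \citet{VFLR} for piecewise constant signals and \citet{YCX} for piecewise polynomials, both with independent errors. \citet{DW} derive detection thresholds for FDR-controlling procedures built from multiscale p-values. We measure performance by the sum of the FDR and the miss rate, as \citet{ACR} do in the sequence model. For dependent noise, \citet{EMPW} show that the detection boundary for a long bump is determined by $f(0)$ when $f$ is fixed. The closest work is \citet{KSN}, who show that a \emph{single} exponentially small jump can be detected in a finely sampled process with Gaussian covariance. To our knowledge, the interaction between the spacing of many change points and the spectrum of such noise has not been determined.

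After differencing, our problem resembles super-resolution of separated spikes. There a band of half-width $2\pi/d$ is critical for stable recovery \citep{Don,Moi}, and this accounts for the frequency in $\sigma_1$. Those results do not give the level $\sigma_0$ or the dependence on $L$. Several of our tools are classical. A sequence with little low-frequency content must change sign often, by the Sturm--Hurwitz principle; see \citet{EN}. Total positivity was used in super-resolution by \citet{SRR}. Bounding the distance between two messages through their first disagreement and Szeg\H{o}'s formula is an idea from channel equalization \citep{Mes}. Estimation by pairwise tests goes back to Le Cam and to \citet{Bir}.

Under the assumptions above, the contributions are as follows.
1. We construct a procedure that recovers exact locations and types of almost all change points when $k\ge N^CK$.
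2. We prove that no procedure succeeds when $k\le N^{-C}K$, even if types are ignored and a location tolerance of about $d/4$ is allowed.
3. For Gaussian auto-correlation noise we obtain the logarithm of the critical size with error $O(\log(\nu d))$. This size is exponentially small in $\nu^2$, whereas the signal-to-noise ratio of mSTEM grows only polynomially in $\nu$.
4. We show that, for smooth enough noise, a longer sequence lowers the critical size in rigid classes, although it contains proportionally more change points. Any $q>0$ removes this gain.

Section~\ref{sec:frame} sets up the framework and states two deterministic inequalities. Section~\ref{sec:main} gives the algorithm and the main theorems. Section~\ref{sec:disc} discusses their limitations. Proofs are in the Supplementary Materials, which follow the discussion.

\section{The detection framework}\label{sec:frame}

We make the following assumption on the noise throughout.

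\medskip
\noindent(C). There are $f_0>0$ and summable sequences $p_n,p_n'\in[0,1)$ such that
\[
f(\omega)=f_0\prod_{n\ge1}\frac{|1+p_ne^{i\omega}|^2}{|1-p_n'e^{i\omega}|^2}.
\]

Such an $f$ is positive, smooth, even and nonincreasing on $[0,\pi]$, so $\sigma_0\le\sigma_1$. Condition (C) covers white noise, repeated exponential smoothing of white noise, and Gaussian auto-correlation noise (Section~\ref{sec:gauss}). Put
\[
\Lambda=\max\{1,\ \sup|f'/f|\},\qquad N=\Lambda d,\qquad M=d\lceil\Lambda^2d\rceil .
\]
We write $X\lesssim Y$ if $X\le N^CY$. In this section $C$ is absolute. Later it may depend on $A$ and on the exponent $m$ in the theorems. Since $N\ge4$ and $N^2\le M\le2N^2$, this notation absorbs constants and powers of $\Lambda$, $d$ and $M$.

\subsection{The differenced signal}

The noise is weakest at frequency $\pi$. We move that frequency to the origin by writing $\tilde y(t)=(-1)^ty(t)$, and likewise $\tilde\mu$ and $\tilde z$. Let $(\Theta c)(t)=c(t-1)$ and $D=-(\Theta^{-1}+2+\Theta)$. For $2\le t\le L-1$ we observe
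\begin{equation}\label{eq:u}
u(t)=(-1)^t\{y(t+1)-2y(t)+y(t-1)\}=x(t)+\zeta(t),\qquad x=D\tilde\mu,\quad\zeta=D\tilde z .
\end{equation}
We call $x$ the \emph{differenced signal}. Let $\delta_v$ be the unit sequence at $v$. Zeros are ignored when sign changes are counted.

\begin{lemma}\label{lem:pulse}
(i) We have $x=\sum_j(-1)^{v_j}\{(a_j+\kappa_j)\delta_{v_j}+a_j\delta_{v_j+1}\}$. In every scenario, a Type I change point gives one nonzero entry, and a Type II change point gives two adjacent nonzero entries of the same sign. These two entries are equal if $q=0$. All nonzero entries have modulus at least $k/2$.

\noindent(ii) Suppose that, on $t+1$ consecutive sites, each of two sequences has the same sign pattern as some differenced signal. Then their difference has at most $2t/d+3$ sign changes there.
\end{lemma}

The spectral density of $\tilde z$ is $1/w$, where $w(\theta)=1/f(\pi+\theta)$. The function $w$ is even and nonincreasing on $[0,\pi]$, and it satisfies
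\begin{equation}\label{eq:lip}
w(\theta+\varphi)\le e^{\Lambda|\varphi|}w(\theta).
\end{equation}
For $c\in\ell^2(\Z)$ let $\hat c(\theta)=\sum_tc(t)e^{it\theta}$, and define
\[
\|c\|^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat c(\theta)|^2w(\theta)\,d\theta ,
\]
with inner product $\langle\cdot,\cdot\rangle$. This norm is invariant under shifts and reflection.

For a finite integer interval $I$, let $\Sigma_I$ be the covariance matrix of $\tilde z$ on $I$. The Toeplitz operator with symbol $w$ is the inverse of the covariance operator of $\tilde z$. The Schur complement formula therefore gives
\begin{equation}\label{eq:local}
\|c\|_I^2:=c_I^\top\Sigma_I^{-1}c_I=\min\{\|c'\|^2:\ c'=c\text{ on }I\}.
\end{equation}
The symbol of $D$ has modulus at most $4$, so
\begin{equation}\label{eq:cov}
{\rm Cov}(\zeta_I)\preceq16\,\Sigma_I .
\end{equation}
Finally, $I^\circ$ denotes the set of sites $s$ for which $\{s-M,\dots,s+M\}\subset I$.

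\subsection{Sign changes of the differenced signal}

Let $c$ be a real sequence on $I$ and let $s\in I^\circ$. Write $n_+(t)$ and $n_-(t)$ for the numbers of sign changes of $c$ on $[s,s+t]$ and $[s-t,s]$. We call $s$ \emph{1-sparse} if both functions are at most $2t/d+3$ for all $0\le t\le M$. We call it \emph{0-sparse} if, in addition, one of the two functions is at most $t/d+3$ for all such $t$.

\begin{proposition}\label{prop:few}
For $i\in\{0,1\}$ and every real sequence $c$ on $I$,
\[
\sum_{s\in I^\circ:\ s\text{ is }i\text{-sparse}}c(s)^2\ \lesssim\ \sigma_i^2\,\|c\|_I^2 .
\]
\end{proposition}

For the converse we need pulses at non-integer positions. For $s\in\R$ let $e_s(t)=(1-|t-s|)_+$, $t\in\Z$. A kink at $v$ contributes a multiple of $e_v=\delta_v$ to $x$. A jump without slope change contributes a multiple of $e_{v+1/2}$. For a finite set $T\subset\R$, let $\Delta(s_0,T)$ be the distance in $\|\cdot\|$ from $e_{s_0}$ to the span of $\{e_s:s\in T\}$.

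\begin{proposition}\label{prop:many}
Let $s_0\notin T$, and let the $e_s$, $s\in T\cup\{s_0\}$, be linearly independent. Consider the numbers of points of $T$ in $(s_0,s_0+t]$ and in $[s_0-t,s_0)$ as functions of $t\in[0,M]$.

\noindent(i) If both are at least $2t/d-20$, then $\Delta(s_0,T)\lesssim1/\sigma_1$.

\noindent(ii) If one is at least $2t/d-20$ and the other is at least $t/d-20$, then $\Delta(s_0,T)\lesssim1/\sigma_0$.
\end{proposition}

\subsection{Main ideas}

The difference of two differenced signals changes sign at rate at most $2/d$. It therefore cannot avoid the quiet frequencies $|\theta|\le2\pi/d$, and this gives the level $\sigma_1$.

Now suppose that two signals in a rigid class share their change points on a long stretch and then disagree. On one side of the first disagreement the rate of sign changes is at most $1/d$, so that disagreement is visible at the lower level $\sigma_0$. Hence, for $k$ well above $\sigma_0$, two configurations that both fit the data locally must either coincide or disagree in every window. Only a limited number of configurations can then fit, however long the sequence is. The evidence for choosing between them accumulates along the sequence, which gives $\sigma_1/\sqrt L$.

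In a flexible class, a shared Type II change point has two free parameters and can supply two sign changes. The rate stays at $2/d$ on the shared stretch, and the gain is lost.

\section{Multiple change point detection for linear models}\label{sec:main}

\subsection{Error and power definitions}

A procedure reports a set $\hat T\subset\{1,\dots,L\}$, and it may be randomized. Fix a location tolerance $0<b\le\lfloor d/4\rfloor$. For each of the $J$ change points let $S_j=(v_j-b,v_j+b)$, and call the union of these intervals the \emph{signal region}. Let $R=\#\hat T$, and let $V$ be the number of reported points outside the signal region. With the FDR and power of \citet{HCZ}, define
\[
{\rm FDR}=E\Big\{\frac V{R\vee1}\Big\},\qquad{\rm Power}=\frac1J\sum_jP(\hat T\cap S_j\ne\emptyset),\qquad\Risk={\rm FDR}+1-{\rm Power}.
\]
The \emph{exact risk} is defined in the same way, except that a report is correct only if it gives the exact location and the type of a change point. It is never smaller than $\Risk$.

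\subsection{FDR control and power consistency above the threshold}

The following algorithm has a block length $n$ and a fit threshold $\tau$.

\begin{algo}[Local screening and pairwise testing of sign patterns]\label{alg}
\hfill\par\noindent
1. \emph{Differencing}: Compute $u$ in \eqref{eq:u}. Split $\{2,\dots,L-1\}$ into consecutive blocks of lengths between $n$ and $2n$. Apply the remaining steps to each block $I$.

\noindent2. \emph{Candidate patterns}: Call $x'$ admissible if it is the differenced form of a signal meeting the spacing, type and size requirements of the class, and $\|u-x'\|_{[s-M,s+M]}\le\tau$ for all $s\in I^\circ$. The candidates are the sign patterns $\beta\in\{-1,0,1\}^{I^\circ}$ of admissible sequences.

\noindent3. \emph{Pairwise tests}: Let $\mathcal K_\beta$ be the convex polyhedron of sequences on $I^\circ$ with sign pattern $\beta$ whose nonzero entries have modulus at least $k/2$. For each unordered pair $\beta\ne\beta'$, fix in advance a closest pair of points of $\mathcal K_\beta$ and $\mathcal K_{\beta'}$ in $\|\cdot\|_{I^\circ}$. Say that $\beta$ beats $\beta'$ if $u$ is strictly closer to the point in $\mathcal K_\beta$.

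\noindent4. \emph{Detection}: If no candidate beats all other candidates, report nothing. Otherwise let $\beta$ be the winner. Report each $v$ with $v\pm1\in I^\circ$, $\beta(v-1)=0$ and $\beta(v)\ne0$. Label it Type I if $\beta(v+1)=0$ and Type II otherwise.
\end{algo}

\begin{theorem}\label{thm:upper}
For every $m\ge1$ there are constants $C,C_1,C_2$, depending only on $m$ and $A$, with the following property. Suppose that (C) holds, $L\ge N^C$ and $k\ge N^CK$. Apply Algorithm~\ref{alg} with
\[
n=\min\{L-2,\ \lceil N^{C_1}\sigma_1^2/\sigma_0^2\rceil\},\qquad\tau=N^{C_2}.
\]
Then, in each of Scenarios 1--3, the exact risk is at most $N^{-m}$ for every signal in the class.
\end{theorem}

The classes decrease as $k$ increases. The algorithm can therefore be run with $N^CK$ in place of $k$, without knowledge of the actual sizes.

\subsection{Lower bound for all procedures}

\begin{theorem}\label{thm:lower}
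For every $m\ge1$ there is a constant $C$, depending only on $m$, with the following property. Suppose that (C) holds, $L\ge N^C$ and $k\le N^{-C}K$. Then, in each of Scenarios 1--3 and for every $0<b\le\lfloor d/4\rfloor$, every procedure has
\[
\Risk\ \ge\ \tfrac12-N^{-m}
\]
for some signal in the class.
\end{theorem}

\begin{remark}
The constants do not depend on $q$, so the threshold changes abruptly between $q=0$ and $q>0$. The lower bound for $q>0$ uses a small proportion of very large jumps. Their slope changes are small relative to the jumps, but are enough to mask the other change points.
\end{remark}

\subsection{Gaussian auto-correlation noise}\label{sec:gauss}

Let $z(t)=\int_\R\nu^{-1}\phi((t-s)/\nu)\,dB(s)$, where $\phi$ is the standard normal density, $B$ is Brownian motion and $\nu\ge1$. This is the noise of \citet[Section 3.4]{HCZ}. With $p=e^{-1/(4\nu^2)}$, its covariance at lag $h$ is $p^{h^2}/(2\sqrt\pi\nu)$. Poisson summation and Jacobi's triple product identity give
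\[
f(\omega)=\sum_{l\in\Z}e^{-\nu^2(\omega+2\pi l)^2}=\frac1{2\sqrt\pi\nu}\prod_{n\ge1}(1-p^{2n})\,|1+p^{2n-1}e^{i\omega}|^2 .
\]
Thus (C) holds. For $|\omega|\le\pi$, the $l$th term of the sum is at most $e^{-4\pi^2|l|(|l|-1)}$ times the term with $l=0$. It follows that $1\le e^{\nu^2\omega^2}f(\omega)\le4$ and $\Lambda=O(\nu^2)$. Substituting in \eqref{eq:sigma},
\[
-\log\sigma_1^2=\pi^2\nu^2\Big(1-\frac2d\Big)^2+O(1),\qquad
-\log\sigma_0^2=\pi^2\nu^2\Big(1-\frac3d+\frac7{3d^2}\Big)+O(1).
\]
Fix $\alpha\in(0,1/2)$. Let $k^*$ be the infimum of those $k$ for which some procedure has $\Risk\le\alpha$ over the whole class. Applying the two theorems with $4^{-m}<\min(\alpha,1/2-\alpha)$ gives the following result.

\begin{corollary}\label{cor}
There is $C=C(\alpha,A)$ such that the following holds for all $\nu\ge1$, $d\ge4$ and $L\ge(\nu d)^C$. For a flexible class,
\[
-2\log k^*=\pi^2\nu^2\Big(1-\frac2d\Big)^2+O(\log(\nu d)).
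\]
For a rigid class,
\[
-2\log k^*=\pi^2\nu^2\Big(1-\frac2d\Big)^2+\min\Big\{\log L,\ \pi^2\nu^2\Big(\frac1d-\frac5{3d^2}\Big)\Big\}+O(\log(\nu d)).
\]
The implied constants depend only on $\alpha$ and $A$. The same formulas hold for the exact risk.
\end{corollary}

The terms of order $\nu^2/d$ exceed the error term when $\nu^2/d\gg\log(\nu d)$. This happens whenever a fixed continuous-time model is sampled finely enough, since $\nu$ and $d$ both grow in proportion to the sampling rate.

For comparison, take mSTEM with any bandwidth between $1$ and $d$. By \citet[Lemma 4]{HCZ}, its signal-to-noise ratio is $O((\nu+d)^{5/2}k)$ at a kink of size $k$, or at a jump of size $k$ between flat pieces. If $d$ grows at most polynomially in $\nu$, this ratio is exponentially small in $\nu^2$ at $k=k^*$.

\section{Discussion}\label{sec:disc}

\subsection{The polynomial factor}

We have not determined the power of $N$ in the threshold. The theorems are informative when $f$ varies by more than a power of $N$. They give no numerical information at $\nu=1$, the value in the simulations of \citet{HCZ}, and for white noise they are weaker than the classical results.

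\subsection{Computation and knowledge of the noise}

Algorithm~\ref{alg} searches over sign patterns on very long blocks. It establishes what is statistically possible and is not proposed for practical use. Its analysis uses the law of the noise only through Gaussianity and \eqref{eq:cov}, so Theorem~\ref{thm:upper} remains true if the actual spectral density is at most $f$. Added white noise, such as measurement error, places a floor under the spectrum and limits the gain.

\subsection{Change points between sampling times}

A kink strictly between two sampling times gives two adjacent entries of $x$ with opposite signs. This raises the possible rate of sign changes, and our theorems do not determine the threshold in that case.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}
\section*{Supplementary Materials}

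\section{Proof of Lemma \ref{lem:pulse}}

The second difference of $\{a+\kappa(t-v)\}1\{t>v\}$ equals $a+\kappa$ at $v$, equals $-a$ at $v+1$, and vanishes elsewhere. Together with $q\le1/2$, this gives (i). Conversely, if $x$ has the form in (i), then every solution of $D\tilde\mu=x$ gives a piecewise linear $\mu$ with these change points, jumps and slope changes.

For (ii), call a sequence a \emph{pulse} if it has constant sign and is supported on one site or on two adjacent sites. On the given sites, each of the two sequences is a sum of at most $t/d+2$ pulses. Their difference $c$ is therefore a sum of at most $2t/d+4$ pulses.

Suppose that $c$ has strictly alternating signs at $t_0<\dots<t_r$. Each $t_j$ is covered by a pulse with the sign of $c(t_j)$. No pulse can serve two of these sites, because the sites would be adjacent and would then carry opposite signs. Hence $r+1\le2t/d+4$. \qed

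\section{Three auxiliary lemmas}

The first lemma shows that multiplying by a window costs only a polynomial factor. Let $\chi(t)=e^{-t^2/\Lambda^2}1\{|t|\le M\}$ and $\chi_j(t)=t^j\chi(t)$.

\begin{lemma}\label{lem:window}
For $0\le j\le44$ and $c\in\ell^2(\Z)$,
\[
\sup_{|\varphi|\le\pi}|\hat\chi_j(\varphi)|^2e^{\Lambda|\varphi|}\lesssim1,\qquad\sum_{s\in\Z}\|\chi_j(\cdot-s)\,c\|^2\lesssim\|c\|^2 .
\]
\end{lemma}

\begin{proof}
The Fourier transform of $t^je^{-t^2/\Lambda^2}$ on $\R$ is $\Lambda^{j+1}e^{-\Lambda^2\xi^2/4}$ times a fixed polynomial in $\Lambda\xi$. Its modulus is therefore $\lesssim e^{-\Lambda|\xi|}$. By Poisson summation, the Fourier series of the untruncated sequence has modulus $\lesssim e^{-\Lambda|\varphi|}$ on $[-\pi,\pi]$. Truncation changes the series by at most
\[
\sum_{|t|>M}|t|^je^{-t^2/\Lambda^2}\lesssim e^{-M^2/(2\Lambda^2)}\le e^{-\pi\Lambda},
\]
since $M\ge16\Lambda^2$. This proves the first bound.

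The transform of $\chi_j(\cdot-s)c$ at $\theta$ is $\frac1{2\pi}\int_{-\pi}^\pi e^{is\varphi}\hat\chi_j(\varphi)\hat c(\theta-\varphi)\,d\varphi$. Parseval's identity in $s$ gives
\[
\sum_s\|\chi_j(\cdot-s)c\|^2=\frac1{(2\pi)^2}\int_{-\pi}^\pi\!\int_{-\pi}^\pi|\hat\chi_j(\varphi)|^2|\hat c(\theta)|^2w(\theta+\varphi)\,d\varphi\,d\theta .
\]
Now apply \eqref{eq:lip} and the first bound.
\end{proof}

The second lemma evaluates two reference configurations,
\[
\Gamma_1=d\Z\cup(1+d\Z),\qquad\Gamma_0=\{0,d,2d,\dots\}\cup(1+d\Z).
\]
Each has between $2t/d-2$ and $2t/d+2$ points in $(0,t]$. The same bounds hold for $\Gamma_1$ in $[-t,0)$, where $\Gamma_0$ has between $t/d-1$ and $t/d+1$ points.

\begin{lemma}\label{lem:lattice}
For $i\in\{0,1\}$, let $E_i$ be the infimum of $\|c\|^2$ over real sequences supported on $\Gamma_i$ with $c(0)=1$. Then $\sigma_i^{-2}\lesssim E_i\lesssim\sigma_i^{-2}$.
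\end{lemma}

\begin{proof}
Write $\hat c(\theta)=B_0(d\theta)+e^{i\theta}B_1(d\theta)$, where $B_0$ and $B_1$ are $2\pi$-periodic with real square-summable coefficients. The function $B_1$ is otherwise unrestricted. The function $B_0$ has constant coefficient $1$, and in the case of $\Gamma_0$ it has no negative frequencies. With $\theta_l=(\psi+2\pi l)/d$,
\[
\|c\|^2=\frac1{2\pi d}\int_{-\pi}^\pi\sum_{l\bmod d}|e^{-i\theta_l}B_0(\psi)+B_1(\psi)|^2\,w(\theta_l)\,d\psi .
\]
Among the points $\theta_l$ on the circle, $\theta_0$ is closest to $0$. The next closest, say $\theta_*$, is at distance $(2\pi-|\psi|)/d$ from $0$ and at distance $2\pi/d$ from $\theta_0$. Put $W(\psi)=w(\theta_*)$. Then $w(\theta_0)\ge W(\psi)\ge w(\theta_l)$ for all $l\ne0$.

Keeping only the terms with $\theta_0$ and $\theta_*$, the sum is at least
\[
\tfrac12|e^{-i\theta_0}-e^{-i\theta_*}|^2|B_0|^2W\ \ge\ 8d^{-2}|B_0|^2W .
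\]
On the other hand, the choice $B_1(\psi)=-e^{-i\psi/d}B_0(\psi)$ on $(-\pi,\pi)$ has real coefficients and cancels the term $l=0$. It makes the sum at most $4d|B_0|^2W$. So $E_i$ lies between $8d^{-3}$ and $4$ times the infimum of $\frac1{2\pi}\int|B_0|^2W$ over the permitted $B_0$.

For $\Gamma_0$, Szeg\H{o}'s theorem \citep{GS} states that this infimum is $\exp(\frac1{2\pi}\int\log W)$, which equals $\sigma_0^{-2}$. Real coefficients suffice because $W$ is even.

For $\Gamma_1$, the infimum is at least $\min W=W(0)=\sigma_1^{-2}$. The choice $B_0=\pi\Lambda\,1\{|\psi|\le1/\Lambda\}$ and \eqref{eq:lip} show that it is at most $\pi\Lambda e^{1/d}\sigma_1^{-2}$.
\end{proof}

The third lemma compares arbitrary configurations. A kernel is \emph{totally nonnegative} if all its minors with increasingly ordered arguments are nonnegative. We use two standard facts \citep{Kar}.
\begin{itemize}
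\item Toeplitz matrices with symbols $1+pe^{\pm i\theta}$ or $(1-pe^{\pm i\theta})^{-1}$, $0\le p<1$, are totally nonnegative. So is the linear B-spline kernel $(s,t)\mapsto e_s(t)$ on $\R\times\Z$.
\item Total nonnegativity is preserved by composition of kernels, by the Cauchy--Binet formula, and by pointwise limits.
\end{itemize}
By (C), $w$ is a positive multiple of a uniformly convergent product of such symbols. Hence $G(s,t)=\langle e_s,e_t\rangle$ is totally nonnegative on $\R\times\R$.

\begin{lemma}\label{lem:tp}
Let $s_{-l}<\dots<s_0<\dots<s_r$ be such that the $e_{s_j}$ are linearly independent. Put $T=\{s_j:j\ne0\}$. Let $\rho=\sum_j\rho_je_{s_j}$, with $\rho_0=1$, be the residual of $e_{s_0}$ after projection onto the span of $\{e_s:s\in T\}$, so that $\|\rho\|=\Delta(s_0,T)$.

\noindent(i) We have $(-1)^j\rho_j\ge0$. If exactly $j$ points of $T$ lie strictly between $s_0$ and $t$, then $(-1)^j\langle\rho,e_t\rangle\ge0$.

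\noindent(ii) Let $s'_{-l}<\dots<s'_r$ satisfy $s'_0=s_0$, $s'_{j+1}-s'_j\ge1$ and $|s'_j-s_0|\ge|s_j-s_0|$ for all $j$. Then $T'=\{s'_j:j\ne0\}$ satisfies $\Delta(s_0,T')\ge\Delta(s_0,T)$.
\end{lemma}

\begin{proof}
(i) The Gram matrix $G_0=(G(s_i,s_j))$ is positive definite and totally nonnegative, and $\rho_j=\|\rho\|^2(G_0^{-1})_{0j}$. The cofactor formula gives the sign of $\rho_j$.

By Cramer's rule, $\langle\rho,e_t\rangle$ is a positive multiple of the determinant obtained from $G_0$ by replacing the column of $s_0$ with $(G(s_i,t))_i$. Restoring increasing order takes $j$ transpositions of columns. This gives the second sign.

(ii) First suppose that a single point $s_j$, $j\ge1$, is moved to the right to $s'_j$, without reaching the next point, and that the new family is independent. Let $\rho'$ be the new residual. Since $\rho$ is orthogonal to the pulses at all unmoved points of $T$,
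\[
\langle\rho,\rho'\rangle=\|\rho\|^2+\rho'_j\langle\rho,e_{s'_j}\rangle\ge\|\rho\|^2
\]
by (i). The Cauchy--Schwarz inequality gives $\|\rho'\|\ge\|\rho\|$. The left side is symmetric.

In general, move the points one at a time, outermost first on each side. It remains to check independence at each stage. The unmoved points give an independent family. Add the moved points to it from the inside out. Each one is at distance at least $1$ from its inner neighbor, so its pulse is nonzero at a site beyond the supports of all pulses already present. Independence is therefore preserved.
\end{proof}

\section{Proofs of Propositions \ref{prop:few} and \ref{prop:many}}

\begin{proof}[Proof of Proposition \ref{prop:few}]
By \eqref{eq:local}, we may extend $c$ to $\Z$ so that $\|c\|=\|c\|_I$. We show that every $i$-sparse site $s$ satisfies
\begin{equation}\label{eq:point}
|c(s)|\lesssim\sigma_i\sum_{j=0}^{10}\|\chi_j(\cdot-s)c\| .
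\end{equation}
Squaring, summing over $s$ and applying Lemma~\ref{lem:window} then finishes the proof.

By shift and sign symmetry, take $s=0$ and $c(0)>0$. If $i=0$, reflect if necessary so that the smaller bound holds on the left. Moving outward from $0$, we say that a sign change \emph{occurs} at the first site carrying the new sign.

Take the first five sign changes on each side within $[-M,M]$, or all of them if there are fewer. For each one, form the factor $1-t/t_*$, where $t_*$ is half a unit closer to $0$ than the site where it occurs. This factor removes that sign change and creates no other. The product $Q$ of these factors has degree at most $10$, bounded coefficients, and $Q(0)=1$.

Put $c'=Q\chi c$, and let $T$ be the set of sites where its sign changes occur. On each side, $T$ has at most $(2t/d-2)_+$ points within distance $t$ of $0$. If $i=0$, it has at most $(t/d-2)_+$ such points on the left. So on each side the $j$th point of $\Gamma_i\setminus\{0\}$ is at least as close to $0$ as the $j$th point of $T$. Lemmas~\ref{lem:tp}(ii) and~\ref{lem:lattice} give
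\[
\Delta(0,T)\ge E_i^{1/2}\gtrsim1/\sigma_i .
\]

Let $\rho$ be the residual of $\delta_0$ with respect to $T$. By Lemma~\ref{lem:tp}(i), $c'(t)\langle\rho,\delta_t\rangle\ge0$ for integers $t\notin T$. For $t\in T$ this product is zero. Hence
\[
\|\rho\|\,\|c'\|\ge\langle\rho,c'\rangle=\sum_tc'(t)\langle\rho,\delta_t\rangle\ge c(0)\|\rho\|^2 .
\]
Thus $c(0)\lesssim\sigma_i\|Q\chi c\|$. Expanding $Q$ in monomials gives \eqref{eq:point}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Let $i=1$ in case (i) and $i=0$ in case (ii). In case (ii), reflect if necessary so that the larger bound holds on the right. By Lemma~\ref{lem:lattice} there is a sequence $c$ supported on $\Gamma_i$ with $c(0)=1$ and $\|c\|\lesssim1/\sigma_i$.

Let $Q(t)=\prod_\gamma(1-t/\gamma)$, where $\gamma$ runs over the first $22$ nonzero points of $\Gamma_i$ on each side of $0$. Its coefficients are bounded. By Lemma~\ref{lem:window}, $c'=Q\chi c$ satisfies $c'(0)=1$ and $\|c'\|\lesssim1/\sigma_i$.

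Let $\Gamma'$ consist of the nonzero points of $\Gamma_i\cap[-M,M]$ that are not roots of $Q$. The sequence $\sum_tc'(t)e_{s_0+t}$ is a convex combination of two integer shifts of $c'$. Therefore $\Delta(s_0,s_0+\Gamma')\le\|c'\|$.

On each side, $\Gamma'$ has at most $(2t/d-20)_+$ points within distance $t$ of $0$. If $i=0$, it has at most $(t/d-20)_+$ such points on the left. So for the $j$th point of $s_0+\Gamma'$ on either side, the $j$th point of $T$ on that side exists and is at least as close to $s_0$. Apply Lemma~\ref{lem:tp}(ii) to these points of $T$. The remaining points of $T$ can only reduce the distance, so $\Delta(s_0,T)\le\|c'\|\lesssim1/\sigma_i$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Put $\eta=AN^{-m}/(10d)$. Choose $C_1$ so that $N^{C_1}\ge(2M+4)/\eta$. For $C$ large, $n\ge N^{C_1}\ge8M$. Fix a block $I$. Let $x$ be the true differenced signal and $\beta$ its sign pattern on $I^\circ$.

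\medskip\noindent\emph{Step 1: the true signal is admissible.}
By \eqref{eq:cov}, $\|\zeta\|^2_{[s-M,s+M]}/16$ is stochastically dominated by a chi-square variable with $2M+1$ degrees of freedom. A Chernoff bound and a union bound show that $x$ fails to be admissible with probability at most $2n\,2^{M+1}e^{-\tau^2/64}$. Since $\sigma_1^2/\sigma_0^2\le e^{\pi\Lambda/d}$, we have $\log n\lesssim1$. We can therefore choose $C_2$ so that this probability is at most $\eta$.

Consider the differenced signals $x'$ that meet the spacing, type and size requirements and satisfy $\|x'-x\|_{[s-M,s+M]}\le2\tau$ for all $s\in I^\circ$. Let $\mathcal P$ be the set of their sign patterns on $I^\circ$. This set is not random. When $x$ is admissible, $\beta$ is a candidate and every candidate belongs to $\mathcal P$.

\medskip\noindent\emph{Step 2: flexible classes.}
For $x'$ as in Step 1, every $s\in I^\circ$ is 1-sparse for $x'-x$, by Lemma~\ref{lem:pulse}(ii). Proposition~\ref{prop:few} on $[s-M,s+M]$ gives $|x'(s)-x(s)|\lesssim\sigma_1$. For $C$ large this is less than $k/2$, so $x'(s)$ and $x(s)$ have the same sign. Hence $\mathcal P=\{\beta\}$, and $\beta$ wins with probability at least $1-\eta$.

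\medskip\noindent\emph{Step 3: rigid classes have few patterns.}
We claim that two distinct patterns in $\mathcal P$ differ somewhere in every set of $M$ consecutive sites of $I^\circ$. Suppose not, and let $x'$ and $x''$ be corresponding sequences. Then there is a site $s\in I^\circ$ where the patterns differ, while they agree on the $M$ sites immediately to one side of $s$.

On those $M$ sites, $x'$ and $x''$ have the same support. Since the class is rigid, each is constant on every run of adjacent nonzero entries there. So is $x'-x''$. At most $t/d+2$ of these runs come within distance $t$ of $s$. Together with Lemma~\ref{lem:pulse}(ii), this shows that $s$ is 0-sparse for $x'-x''$. Proposition~\ref{prop:few} gives
\[
k/2\le|x'(s)-x''(s)|\lesssim4\tau\sigma_0\lesssim\sigma_0 .
\]
For $C$ large this contradicts $k\ge N^C\sigma_0$, and the claim follows. In particular, a pattern in $\mathcal P$ is determined by $M$ consecutive entries, so $\#\mathcal P\le3^M$.

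\medskip\noindent\emph{Step 4: the pairwise tests in rigid classes.}
Let $\beta'\in\mathcal P\setminus\{\beta\}$. Let $x_1\in\mathcal K_\beta$ and $x_2\in\mathcal K_{\beta'}$ be the chosen closest pair, at distance $r$. By Step 3, they differ by at least $k/2$ at no fewer than $\lfloor(n-4M)/M\rfloor\ge n/(4M)$ sites of $(I^\circ)^\circ$. These sites are 1-sparse for $x_1-x_2$, by Lemma~\ref{lem:pulse}(ii). Proposition~\ref{prop:few} on $I^\circ$ gives
\[
r^2\gtrsim k^2n/\sigma_1^2\ge\tfrac12(k/K)^2 .
\]
The last inequality holds because $n\ge\min(L/2,\sigma_1^2/\sigma_0^2)$.

The restriction of $x$ to $I^\circ$ lies in the convex set $\mathcal K_\beta$. It is therefore at distance at least $r/2$ from the hyperplane bisecting $x_1$ and $x_2$, on the side of $x_1$. By \eqref{eq:cov}, the component of $\zeta$ normal to this hyperplane has variance at most $16$. So $\beta$ fails to beat $\beta'$ with probability at most $e^{-r^2/128}$. For $C$ large this is at most $3^{-M}\eta$. A union bound over $\mathcal P$ shows that $\beta$ wins with probability at least $1-2\eta$.

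\medskip\noindent\emph{Step 5: FDR and power.}
Let $V$ and $V'$ be the numbers of false reports and of missed change points, both in the exact sense. A block where the true pattern wins has no false report and at most $2M+2$ misses. Any other block $I$ contributes at most $2\#I$ errors. There are at most $L/n$ blocks, and two sites lie in no block. Hence
\[
E(V+V')\le4\eta L+(2M+4)L/n\le5\eta L .
\]
Since $R=V+J-V'$, we have $V/(R\vee1)\le(V+V')/(V+J)\le(V+V')/J$. The exact risk is therefore at most $2E(V+V')/J\le10d\eta/A=N^{-m}$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Put $\eta=N^{-m}/(8d)$. We first reduce the problem to constructing a suitable family of signals.

\begin{lemma}\label{lem:bayes}
Let $\mu_\epsilon$ be signals indexed by the binary vectors $\epsilon$ of some fixed length, each with $J\ge L/(2d)$. Suppose that:

\noindent(a) $\|\tilde\mu_\epsilon-\tilde\mu_{\epsilon'}\|_{[1,L]}\le\eta$ whenever $\epsilon$ and $\epsilon'$ differ in one coordinate;

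\noindent(b) for all but $\eta L$ sites $t\in\{1,\dots,L\}$, there are an index $i$ and a value $e\in\{0,1\}$ such that $t$ is outside the signal region whenever $\epsilon_i=e$.

\noindent Then every procedure has $\Risk\ge1/2-8d\eta$ for some $\mu_\epsilon$.
\end{lemma}

\begin{proof}
Draw $\epsilon$ uniformly, and include any external randomization in $y$. By (a) and convexity, the laws of $y$ given $\epsilon_i=0$ and given $\epsilon_i=1$ are within $\eta$ in total variation. Hence $E|P(\epsilon_i=e\mid y)-1/2|\le\eta$.

Let $p_t$ be the posterior probability that $t$ is in the signal region, and let $Z=\sum_{t=1}^L(p_t-1/2)_+$. At a site as in (b), $p_t\le1-P(\epsilon_i=e\mid y)$. So $EZ\le2\eta L$. Moreover,
\[
E(V\mid y)=\sum_{t\in\hat T}(1-p_t)\ge R/2-Z .
\]
If $R\ge L/(4d)$, the conditional expectation of $V/R$ is at least $1/2-4dZ/L$. Otherwise $R<J/2$, and since the intervals $S_j$ are disjoint, at least half of the change points are missed. The average risk is therefore at least $1/2-4d\,EZ/L\ge1/2-8d\eta$.
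\end{proof}

Scenario 3 contains Scenario 2 with the same $q$, so it suffices to treat Scenarios 1 and 2. Put $\iota=0$ in Scenario 1 and $\iota=1/2$ in Scenario 2. By Lemma~\ref{lem:pulse}(i), a term $\xi e_{v+\iota}$ of $x$ with $|\xi|\ge2k$ represents a permitted change point at $v$.

Let $r=2\lfloor d/4\rfloor$. Then $r$ is even, $2\le r\le d/2$ and $2b\le r$. In particular, the tolerance intervals around $d\Z$ are disjoint from those around $r+d\Z$.

We give two constructions. The first applies when $k\le N^{-C}\sigma_1/\sqrt L$. The second applies when $k\le N^{-C}\sigma$, where $\sigma=\sigma_0$ for a rigid class and $\sigma=\sigma_1$ for a flexible class. By \eqref{eq:K}, they cover all cases. Both have $J\ge L/(2d)\ge AL/d$.

\subsection{Shifting all change points}

Let $x^0=2k\sum_{v\in d\Z}e_{v+\iota}$ and $x^1=\Theta^rx^0$. Their difference has period $d$, so
\[
x^1(t)-x^0(t)=\sum_{l=0}^{d-1}\xi_le^{i\theta_lt},\qquad\theta_l=2\pi l/d,\quad|\xi_l|\le4k/d .
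\]
Each $\xi_l$ contains the factor $e^{-ir\theta_l}-1$. This factor vanishes at $\theta_l=0$, and also at $\theta_l=\pi$ because $r$ is even. For the remaining $l$ we have $|\cos(\theta_l/2)|\ge1/d$ and $w(\theta_l)\le\sigma_1^{-2}$. Summing over these $l$, define the real sequence
\[
g(t)=-\sum_l\frac{\xi_le^{i\theta_lt}}{4\cos^2(\theta_l/2)} .
\]
It satisfies $Dg=x^1-x^0$. Take any $\tilde\mu_0$ with $D\tilde\mu_0=x^0$, and let $\tilde\mu_1=\tilde\mu_0+g$.

The sequence $\Psi=(\sum_t\chi(t))^{-1}\sum_{s=1-M}^{L+M}\chi(\cdot-s)$ equals $1$ on $\{1,\dots,L\}$. By \eqref{eq:lip}, Lemma~\ref{lem:window} and Parseval's identity,
\[
\|\Psi e^{i\theta_l\cdot}\|^2\le w(\theta_l)\,(L+2M)\sup_{|\varphi|\le\pi}|\hat\chi(\varphi)|^2e^{\Lambda|\varphi|}\lesssim L/\sigma_1^2 .
\]
Hence $\|g\|_{[1,L]}\le\|\Psi g\|\lesssim k\sqrt L/\sigma_1$, which is at most $\eta$ for $C$ large. The two signals have disjoint signal regions, and $J\ge\lfloor L/d\rfloor\ge L/(2d)$. Lemma~\ref{lem:bayes} applies.

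\subsection{Shifting long stretches of change points}

Let $n=\lceil6M/\eta\rceil$, so that $n\lesssim1$. Define
\[
U_0=\{0,d,\dots,nd\},\qquad U_1=\{r,r+d,\dots,r+(n-1)d\},\qquad U_c=(d\Z\cap[-M,nd+M])\setminus U_0 .
\]
We construct two local configurations, with change points $U_0\cup U_c$ and $U_1\cup U_c$. Let
\[
\mathcal A=\begin{cases}(U_0\cup U_1\cup U_c)+\iota&\text{for a rigid class},\\ \{(U_0\cup U_1\cup U_c)+\tfrac12\}\cup U_c&\text{for a flexible class}.\end{cases}
\]
The pulses $e_s$, $s\in\mathcal A$, are linearly independent. Indeed, their supports are disjoint, apart from the independent pairs $e_v,e_{v+1/2}$ with $v\in U_c$.

\medskip\noindent\emph{Step 1: one coefficient.}
Fix $v\in U_0\cup U_1$ and put $s_0=v+\iota$. We find a finitely supported sequence $g_v$ with $\|g_v\|\lesssim1/\sigma$ such that $Dg_v$ lies in the span of $\{e_s:s\in\mathcal A\}$ and has coefficient $1$ at $s_0$.

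Let $h=d$ if $v\le nd/2$, and $h=-d$ otherwise. Then $s_0+h$ and $s_0+2h$ belong to $\mathcal A$. Put
\[
T=\{s\in\mathcal A:\ s+h,\ s+2h\in\mathcal A\}\setminus\{s_0,\ s_0-h,\ s_0-2h\}.
\]
The set $\mathcal A$ is a union of at most four arithmetic progressions with step $d$. So $T$ omits at most $10$ points of $\mathcal A\setminus\{s_0\}$.

We count the points of $\mathcal A$ within distance $t\le M$ of $s_0$. In the direction of $h$, both $U_0+\iota$ and $U_1+\iota$ extend beyond distance $M$, so there are at least $2t/d-2$ points. In the other direction, $(U_0\cup U_c)+\iota$ supplies at least $t/d-1$ points. In the flexible case, $(U_1+\frac12)\cup U_c$ supplies at least $t/d-3$ more, because its gaps in this range equal $d$ except for at most one, which is shorter than $2d$.

Proposition~\ref{prop:many} now gives a sequence $c\in e_{s_0}+{\rm span}\{e_s:s\in T\}$ with $\|c\|\lesssim1/\sigma$. By the definition of $T$, the sequence $\{1-(-\Theta)^h\}^2c$ lies in the span of $\{e_s:s\in\mathcal A\}$ and has coefficient $1$ at $s_0$.

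The Laurent polynomial $\{1-(-\Theta)^h\}^2$ is divisible by $D=-\Theta^{-1}(1+\Theta)^2$, and the moduli of the coefficients of the quotient sum to $d^2$. Applying the quotient to $c$ gives the required $g_v$, with $\|g_v\|\le d^2\|c\|$.

\medskip\noindent\emph{Step 2: all coefficients.}
Let $\lambda_v$, $v\in U_0\cup U_1$, be independent and uniform on $[-1,1]$. The coefficient of $\sum_{v'}\lambda_{v'}Dg_{v'}$ at $v+\iota$ is $\lambda_v$ plus an independent variable. Its modulus is less than $1/(4n+2)$ with probability at most $1/(4n+2)$. There are $2n+1$ such coefficients, so for some choice of the $\lambda_v$ all have modulus at least $1/(4n+2)$.

With this choice, put $g=2k(4n+2)\sum_v\lambda_vg_v$. Then
\[
\|g\|\lesssim k/\sigma,\qquad Dg=\sum_{s\in\mathcal A}\xi_se_s,\qquad|\xi_{v+\iota}|\ge2k\quad\text{for all }v\in U_0\cup U_1 .
\]

\medskip\noindent\emph{Step 3: two local configurations.}
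For a large number $H$, define
\[
x^0=-\sum_{v\in U_0}\xi_{v+\iota}e_{v+\iota}+H\sum_{v\in U_c}e_{v+\iota},\qquad x^1=x^0+Dg .
\]
The change points of $x^0$ are $U_0\cup U_c$, and those of $x^1$ are $U_1\cup U_c$. In a rigid class, all are permitted once $H$ is large.

In a flexible class, $x^1$ has at each $v\in U_c$ a jump of modulus $|H+\xi_{v+1/2}|/2$ and a slope change of modulus $|\xi_v|$. Since $q>0$, this too is a permitted Type II change point once $H$ is large. The difference $x^1-x^0$ does not depend on $H$.

\medskip\noindent\emph{Step 4: repetition along the sequence.}
Let $\ell=nd+2M+d$, and let $i$ run over $0,\dots,\lceil L/\ell\rceil$. Take any $\tilde\mu_0$ with $D\tilde\mu_0=\sum_i\Theta^{i\ell}x^0$, and put
\[
\tilde\mu_\epsilon=\tilde\mu_0+\sum_i\epsilon_i\Theta^{i\ell}g,\qquad\text{so that}\qquad D\tilde\mu_\epsilon=\sum_i\Theta^{i\ell}x^{\epsilon_i}.
\]
Since $M$ is a multiple of $d$, consecutive change points are $d$, $d+r$ or $2d-r$ apart. All these gaps lie between $d$ and $2d-2$. Hence $J\ge\lfloor L/(2d-2)\rfloor\ge L/(2d)$ for $L\ge2d^2$, and every $\mu_\epsilon$ belongs to the class.

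Condition (a) of Lemma~\ref{lem:bayes} holds for $C$ large, because $\|g\|\lesssim k/\sigma$.

For condition (b), consider a site in $i\ell+[0,nd]$. It can be at distance less than $b$ from at most one of the sets $i\ell+U_0$ and $i\ell+U_1$, and it is at distance at least $d$ from all other change points. It is therefore outside the signal region for at least one value of $\epsilon_i$. The number of remaining sites in $\{1,\dots,L\}$ is at most $3M(L/\ell+1)$, which is at most $\eta L$ once $L\ge6M/\eta$.

Lemma~\ref{lem:bayes} gives $\Risk\ge1/2-8d\eta=1/2-N^{-m}$ for some signal in the class. \qed

\end{document}
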